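# Nested Arcs: A Short Proof of Conic Unicycle Motion Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile robot can check its safety quickly if it knows a simple set that contains all of its future motion. For a kinematic unicycle driven to a fixed goal by a standard forward controller, İşleyen, van de Wouw, and Arslan showed that an ice-cream-shaped cone and its nonconvex truncation are such sets, and that both shrink along the motion. In this paper, we give a short, self-contained proof of their result for all initial poses and all positive gains. We cut the truncated cone with circles centered at the goal. Each nontrivial section is an arc, and two derivatives show that its ends never move outward. The proof needs no stability result, goal alignment lemma, or set invariance theorem. It applies to every unicycle trajectory along which the distances from the goal to the robot and to its heading ray are nonincreasing.

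## I. Introduction

Differential drive robots are commonly modelled as kinematic unicycles and steered by simple go-to-goal feedback laws. Using such a law near obstacles requires a bound on the region that the robot will visit. The bound is most useful when it is *positively inclusive*, meaning that later predictions lie inside earlier ones, so that a safety check stays valid once it is passed.

In this paper, we revisit the main result of İşleyen, van de Wouw, and Arslan [1, Propositions 1–8], which provides circular and conic bounds for a forward-moving unicycle with a fixed goal. We derive the whole result from a single fact, the positive inclusion of the smallest bound, and we reduce that fact to the nesting of intervals.

### A. Motivation and Relevant Literature

Trajectory bounds are usually obtained from invariant sets, by checking that the velocity does not point outward on the boundary [2]. The proof in [1] follows this approach. It starts with five lemmas on stability, distance decay, and goal alignment. A boundary argument then confines the robot to an unbounded cone, and a separation argument using convergence reduces this to the ice-cream cone. Positive inclusion is obtained by splitting the motion at the alignment time and using convexity. The truncated cone needs a second boundary argument, given as a sketch. Its positive inclusion is referred back to the convex case, although the set is not convex. In this paper, we go in the opposite order and treat the nonconvex set first, after which no further dynamical argument is needed.

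Later work constructs motion bounds for other controllers. For adaptive headway control, a triangular bound follows because the velocity points at a point that stays in the triangle [3, Lemma 7]. Circular, conic, and triangular bounds for angular feedback linearization appear in [4], and convex hull bounds for dual-headway pose control appear in [5]. For the truncated cone, we know of no argument other than that of [1].

Several of our ingredients are known. The prediction sets and their inclusion order are due to [1], and Lemma 1 below merges the computations of [1, Lemmas 2 and 5]. The projection of the goal onto the heading line is used in [1] and [4]. While the robot faces the goal, our two radii are the classical pedal coordinates of its path [6]. The conclusion also resembles the Tait–Kneser theorem, in which monotone curvature forces osculating circles to be nested [7]. None of these results is assumed in our proof.

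### B. Contributions and Organization of the Paper

The contribution of this paper is the proof by circular sections, together with the resulting exact condition for positive inclusion. Section II recalls the model, the controller, and the prediction sets. Section III describes the sections and derives the main theorem. Section IV concludes, and the Appendix contains the remaining proofs. The application to reference governors in [1, Section III] is a separate matter that we do not revisit.

## II. Unicycle Dynamics, Control, & Prediction

In this section, we recall the setting of [1] and express its prediction sets through two radii. The goal $y\in\mathbb R^2$ is fixed throughout. We write $B(y,s)$ for the closed ball with center $y$ and radius $s$, and $\operatorname{conv}$ for the convex hull.

### A. Kinematic Unicycle Robot Model

Let $e(\theta):=(\cos\theta,\sin\theta)$ and $n(\theta):=(-\sin\theta,\cos\theta)$. A unicycle with position $x\in\mathbb R^2$, orientation $\theta$, and velocity inputs $v,\omega$ obeys

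$$\dot x=v\,e(\theta),\qquad \dot\theta=\omega. \tag{1}$$

A *trajectory* is a locally absolutely continuous solution of (1), with $\theta$ taken in $\mathbb R$ rather than modulo $2\pi$. Statements about derivatives and inputs hold almost everywhere in time.

The coordinates of the goal in the robot frame are

$$a:=e(\theta)\cdot(y-x),\qquad b:=n(\theta)\cdot(y-x),$$

and (1) gives

$$\dot a=\omega b-v,\qquad \dot b=-\omega a. \tag{2}$$

Put $a^+:=\max(0,a)$. The point of the heading ray closest to the goal is $p:=x+a^+e(\theta)$. We define the *outer* and *inner radii* by

$$\rho:=\|y-x\|=\sqrt{a^2+b^2},\qquad r:=\|y-p\|=\sqrt{\rho^2-(a^+)^2}. \tag{3}$$

Thus $r=|b|$ if $a\ge0$, and $r=\rho$ if $a\le0$.

### B. Unicycle Forward Motion Control

For gains $\kappa_v,\kappa_\omega>0$, the forward controller of [1], which is based on [8], is

$$v=\kappa_v a^+,\qquad \omega=\kappa_\omega\operatorname{atan2}(b,a), \tag{4}$$

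where $\operatorname{atan2}$ takes values in $[-\pi,\pi)$ and $\omega:=0$ at $x=y$.

**Lemma 1** (Monotone Radii) *Under the control (4), both $\rho$ and $r$ are nonincreasing in time.*

*Proof.* See Appendix I-A. ∎

### C. Unicycle Feedback Motion Prediction

The truncated ice-cream cone, the ice-cream cone, and the motion ball of a pose $(x,\theta)$ are

$$\begin{aligned}
\mathcal M_{\rm TC}&:=\operatorname{conv}\{x,y,p\}\cup B(y,r),\\
\mathcal M_{\rm IC}&:=\operatorname{conv}\big(\{x\}\cup B(y,r)\big),\\
\mathcal M_{\rm B}&:=B(y,\rho).
\end{aligned} \tag{5}$$

These agree with the case-by-case definitions in [1]. For $a\ge0$ we have $p=x+a\,e(\theta)$ and $r=|b|$, and for $a<0$ all three sets equal $B(y,\rho)$. The unbounded cone is

$$\mathcal M_{\rm UC}:=\begin{cases}\{x+\lambda(z-x)\mid \lambda\ge0,\ z\in B(y,|b|)\}, & a\ge0,\\ \{z\mid (y-x)\cdot(z-x)\ge0\}, & a<0,\end{cases}$$

and the bounded cone is $\mathcal M_{\rm BC}:=\mathcal M_{\rm B}\cap\mathcal M_{\rm UC}$. We write $\mathcal M(t)$ for a prediction evaluated at the pose $(x(t),\theta(t))$.

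**Lemma 2** (Inclusion Order) *At every pose,*

$$x\in\mathcal M_{\rm TC}\subseteq\operatorname{conv}\mathcal M_{\rm TC}=\mathcal M_{\rm IC}\subseteq\mathcal M_{\rm B}\cap\mathcal M_{\rm UC}.$$

*Proof.* See Appendix I-B. ∎

## III. Motion Prediction by Nested Arcs

In this section, we show that the truncated cone shrinks on each circle around the goal, and we deduce the main theorem.

### A. Circular Sections of the Truncated Cone

The circle of radius $s$ around $y$ lies in $\mathcal M_{\rm TC}$ if $s\le r$, and misses it if $s>\rho$. In between, it cuts the right triangle $\operatorname{conv}\{x,y,p\}$ in an arc that runs from the side $[x,y]$ to the side $[x,p]$.

**Lemma 3** (Circular Sections) *If $r<s\le\rho$ and $b\ge0$, then the points of $\mathcal M_{\rm TC}$ at distance $s$ from $y$ are exactly the points $y-s\,e(\alpha)$ with $\alpha\in[\alpha_-,\alpha_+]$, where*

$$\alpha_-:=\theta+\arctan\frac ba,\qquad \alpha_+:=\theta+\arcsin\frac bs. \tag{6}$$

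*Proof.* See Appendix I-C. ∎

Each input moves only one end of this arc. Driving forward can only raise $\alpha_-$, and turning towards the goal can only lower $\alpha_+$. This gives the key step.

**Proposition 1** (Nested Truncated Cones) *Along any trajectory of (1) on which $\rho$ and $r$ are nonincreasing,*

$$\mathcal M_{\rm TC}(t')\subseteq\mathcal M_{\rm TC}(t)\qquad\forall\, t'\ge t.$$

*Proof.* See Appendix I-D. ∎

### B. Trajectory Bounds and Positive Inclusion

**Theorem 1** (Conic Unicycle Motion Prediction [1]) *For any fixed goal, any initial pose, and any gains $\kappa_v,\kappa_\omega>0$, the trajectory of (1) under (4) satisfies, for all $t'\ge t\ge0$,*

$$x(t')\in\mathcal M_{\rm TC}(t)\subseteq\mathcal M_{\rm IC}(t)\subseteq\mathcal M_{\rm BC}(t)=\mathcal M_{\rm B}(t)\cap\mathcal M_{\rm UC}(t) \tag{7}$$

*and*

$$\mathcal M(t')\subseteq\mathcal M(t)\quad\text{for each }\mathcal M\in\{\mathcal M_{\rm TC},\mathcal M_{\rm IC},\mathcal M_{\rm B}\}. \tag{8}$$

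*The same holds along any trajectory of (1) on which $\rho$ and $r$ are nonincreasing.*

*Proof.* By Lemma 1, it suffices to prove the last sentence. Proposition 1 gives (8) for $\mathcal M_{\rm TC}$. Taking convex hulls gives it for $\mathcal M_{\rm IC}$, and the monotonicity of $\rho$ gives it for $\mathcal M_{\rm B}$. Finally, $x(t')\in\mathcal M_{\rm TC}(t')\subseteq\mathcal M_{\rm TC}(t)$, so Lemma 2 yields (7). ∎

Statement (7) contains Propositions 1, 3, 4, 6, and 8 of [1], and (8) contains Propositions 2, 5, and 7. The following remarks are not needed for the theorem.

**Remark 1** (Shortcut for the Convex Cone) For the ice-cream cone under the control (4), Lemma 1 alone suffices. The control reads $\dot x=\kappa_v(p-x)$, so

$$x(t')=\exp\big(\kappa_v(t-t')\big)\,x(t)+\int_t^{t'}\kappa_v\exp\big(\kappa_v(\tau-t')\big)\,p(\tau)\,d\tau .$$

The weights are positive with total mass one, and $p(\tau)\in B(y,r(t))$. Hence $x(t')\in\mathcal M_{\rm IC}(t)$. Since $r(t')\le r(t)$, convexity gives $\mathcal M_{\rm IC}(t')\subseteq\mathcal M_{\rm IC}(t)$. This is an integral form of the observation in [1] and [3] that the velocity points into a fixed convex set.

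**Remark 2** (Other Controllers) Footnote 2 of [1] extends the bounds to forward controllers that decrease $\rho$, decrease $|b|$ while $a\ge0$, and achieve finite-time and persistent goal alignment. By (3), the derivative of $r^2$ equals that of $b^2$ where $a>0$ and that of $\rho^2$ where $a\le0$. Theorem 1 therefore covers these controllers, without either alignment assumption.

**Remark 3** (Necessity) Conversely, if $\mathcal M_{\rm TC}$ or $\mathcal M_{\rm IC}$ is positively inclusive along a trajectory, then $\rho$ and $r$ are nonincreasing. Indeed, for either set, $B(y,\rho)$ is the smallest ball around $y$ containing it, and $B(y,r)$ is the largest ball around $y$ contained in it. The latter claim is clear for $a\le0$. For $a>0$, it holds because the set lies on one side of the heading line, whose distance from $y$ is $r$.

## IV. Conclusions

In this paper, we derive the circular and conic motion predictions of [1] from the monotonicity of two radii and of the two ends of an arc. For a fixed goal, the ice-cream cone and its truncation are positively inclusive along a unicycle trajectory exactly when both radii are nonincreasing. A new controller can therefore be certified for these predictions by two sign checks. It would be interesting to see whether circular sections also yield simple nonconvex predictions for other nonholonomic robots.

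## Appendix I: Proofs

### A. Proof of Lemma 1

Under (4), we have $av=a^+v\ge0$ and $b\,\omega\ge0$. The function $a\mapsto(a^+)^2$ is continuously differentiable with derivative $2a^+$. Hence (2) and (3) give

$$\frac{d}{dt}\rho^2=-2av\le0,\qquad \frac{d}{dt}r^2=-2av-2a^+(\omega b-v)=-2a^+b\,\omega\le0. \qquad ∎$$

### B. Proof of Lemma 2

By (5), $x\in\mathcal M_{\rm TC}$, and $\operatorname{conv}\mathcal M_{\rm TC}=\mathcal M_{\rm IC}$ because $y,p\in B(y,r)$. The convex set $\mathcal M_{\rm B}$ contains $x$ and $B(y,r)$, so it contains $\mathcal M_{\rm IC}$. If $a\ge0$, then $\mathcal M_{\rm IC}$ is obtained by restricting the definition of $\mathcal M_{\rm UC}$ to $\lambda\le1$. If $a<0$, then every $z\in\mathcal M_{\rm B}$ satisfies $(y-x)\cdot(z-x)=\rho^2+(y-x)\cdot(z-y)\ge0$, so $\mathcal M_{\rm B}\subseteq\mathcal M_{\rm UC}$. ∎

### C. Proof of Lemma 3

Since $r<\rho$, we have $a>0$ and $r=b$. Since $s>r$, the circle misses $B(y,r)$, so only the triangle matters. Take coordinates with origin $y$ and axes $-e(\theta),-n(\theta)$. Then

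$$y=(0,0),\quad x=(a,b),\quad p=(0,b),\quad y-s\,e(\theta+\gamma)=(s\cos\gamma,\,s\sin\gamma).$$

If $b>0$, the triangle consists of the points of the sector $\arctan(b/a)\le\gamma\le\pi/2$ whose second coordinate is at most $b$. On the circle, this last condition reads $\gamma\le\arcsin(b/s)$. If $b=0$, the triangle is the segment from $(0,0)$ to $(\rho,0)$, which meets the circle exactly at $\gamma=0$. Both cases give (6). ∎

### D. Proof of Proposition 1

Fix $z\in\mathcal M_{\rm TC}(t')$ and put $s:=\|z-y\|$, so that $s\le\rho(t')$. If $s\le r(t)$, then $z\in B(y,r(t))\subseteq\mathcal M_{\rm TC}(t)$. Otherwise, the monotonicity of the radii gives

$$r(\tau)<s\le\rho(\tau)\qquad\forall\,\tau\in[t,t'].$$

In particular, $a>0$ and $|b|=r$ on this whole interval. As $b$ is continuous and $|b|$ is nonincreasing, $b$ does not take both signs. Reflecting the plane if necessary, we may assume $b\ge0$. Lemma 3 then applies throughout $[t,t']$, and the angles $\alpha_\pm$ are absolutely continuous there because $a>0$ and $0\le b<s$.

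From $\frac{d}{dt}\rho^2=-2av\le0$ and $\dot b=-\omega a\le0$, we get $v\ge0$ and $\omega\ge0$. Differentiating (6) with (2), for fixed $s$, gives

$$\dot\alpha_-=\omega+\frac{a\dot b-b\dot a}{\rho^2}=\frac{b\,v}{\rho^2}\ge0,\qquad \dot\alpha_+=\omega\left(1-\frac{a}{\sqrt{s^2-b^2}}\right)\le0,$$

where the last inequality uses $a=\sqrt{\rho^2-b^2}\ge\sqrt{s^2-b^2}$. Hence

$$[\alpha_-(t'),\alpha_+(t')]\subseteq[\alpha_-(t),\alpha_+(t)],$$

and Lemma 3, applied at times $t'$ and $t$, gives $z\in\mathcal M_{\rm TC}(t)$. ∎
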